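\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newenvironment{proof}{\noindent {\bf Proof }}{\hfill $\bullet$ \vspace{0.25cm}}
\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\LL{{\mathcal L}}
\def\II{{\mathcal I}}
\def\eps{\varepsilon}
\def\mS{{\sf S}}
\def\mW{{\sf W}}
\def\mJ{{\sf J}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{A sharp threshold for coupling from the past in infinite systems of identical, highly connected neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Yaginuma's particle system for the membrane potentials of countably many neurons. The neurons are identical, with firing threshold $\theta$ and external stimulus of rate $h>0$. Each has $d$ presynaptic neurons and at most $d^2$ postsynaptic ones. Let $d\to\infty$ with $\theta/d\to\gamma>0$ and $h/d\to\eta\geq0$. If $(1+\eta)^2>2\gamma(1-\eta)$, we prove that for large $d$, on every such network, the stationary state is unique, is approached exponentially fast, and can be perfectly simulated by coupling from the past. If the inequality is strictly reversed, and $\eta>0$ or $\gamma<1$, we prove that for large $d$ the Poisson clocks do not determine the trajectory on the $d$-ary tree, so the procedure fails. For a fixed stimulus, however weak, the transition is at $d\sim2\theta$, and it is the more strongly connected side on which the procedure succeeds.
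\end{abstract}

\section{Introduction}

A cortical neuron receives thousands of synapses, and most of its input comes from other neurons. It adds up this input in its membrane potential, emits a spike once the potential is high enough, and starts again from rest. It is natural to ask whether a network of such units forgets its initial state and its remote parts.

Yaginuma \cite{Y} introduced an infinite particle system describing this mechanism, as a continuous time relative of the model of Galves and L\"ocherbach \cite{GL}. She studied its stationary state through the clan of ancestors method of \cite{FFG}, under a condition which she points out is restrictive: the combined clock rate of all the presynaptic neurons of a neuron must not exceed a fraction of its own clock rate. For identical neurons with a single threshold, one synapse is enough to violate it.

Perfect simulation results for related models also require the interaction to be weak, either in itself or compared with a rate of spontaneous spikes. This is the case in \cite{GL}, in Hodara and L\"ocherbach \cite{HL}, in Phi, L\"ocherbach and Reynaud-Bouret \cite{PLR}, and in the recent work of Gon\c{c}alves and Mauffret \cite{GM}. Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL} go beyond weak interaction when the threshold equals one, by using additivity and duality. For larger thresholds the transitions are not even monotone.

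In this paper we consider identical neurons whose number $d$ of presynaptic neurons is large and whose threshold $\theta$ is proportional to $d$. We find the exact condition under which coupling from the past \cite{PW}, applied to the Poisson clocks of the model, succeeds on all networks with out-degrees at most $d^2$. To leading order it reads
\[
(d+h)^2>2\theta(d-h),
\]
where $h>0$ is the rate of the external stimulus. Under this condition we obtain uniqueness, exponential convergence, and exponentially accurate approximation by finite systems. No lower bound on $h$ is needed. Under the reverse inequality, in the regime where firing rates do not tend to zero, the clocks fail to determine the process on a tree. In the terminology of \cite{AB} this is a question of endogeny. It is related to the transition between reliable and chaotic spiking studied numerically in, for instance, \cite{LLS}.

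The paper is organized as follows. Section \ref{definition} contains the model and the two main theorems. Section \ref{simulation} presents the algorithm and shows that the time a neuron needs to recharge is almost constant, simultaneously for all initial and boundary conditions, outside rare defects. Section \ref{proof13} proves that the algorithm stops, and Section \ref{proof2} proves the converse. We borrow three general ideas: bounding all evolutions at once, as in \cite{BMM}; tracing a disagreement back along a path, as in \cite{BM}; and locating the onset of chaos by the mean number of descendants of a perturbation, as in \cite{DP}.

\section{Definition and results}\label{definition}

Let $\II$ be a finite or countable set of neurons, and let $V_i\subset\II\setminus\{i\}$ be the set of presynaptic neurons of $i$. We speak of a \textit{$d$-network} if $|V_i|=d$ for all $i$ and each neuron belongs to at most $d^2$ of the sets $V_i$. Distances are measured in the undirected graph joining each $i$ to the elements of $V_i$.

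A configuration is an element $\xi$ of $\{0,1,\dots\}^\II$. Fix an integer $\theta\geq1$, and call $i$ \textit{ready} if $\xi(i)\geq\theta$. The transformation $\pi_i^0$ adds one unit to $\xi(i)$. If $i$ is ready, $\pi_i^\theta$ sets $\xi(i)$ to $0$ and adds one unit to $\xi(u)$ for every $u$ with $i\in V_u$. Otherwise $\pi_i^\theta$ does nothing. The generator is
\begin{equation}\label{generator}
\LL f(\xi)=\sum_{i\in\II}h\,[f(\pi^0_i(\xi))-f(\xi)]+\sum_{i\in\II}[f(\pi^\theta_i(\xi))-f(\xi)].
\end{equation}
This is the system of \cite{Y} with $\lambda_i(0)=h$, $\lambda_i(\theta)=1$ and all other rates zero. The condition of \cite{Y} becomes $(h/(1+h))^\theta\geq d$, which never holds. For finite $F\subset\II$, we write $\xi^{[F]}$ for the system obtained by deleting the neurons outside $F$.

We use the graphical construction \cite{H}. Each neuron $i$ carries independent Poisson processes on $\R$: the \textit{attempts} $\omega_i$, of rate $1$, at which $\pi_i^\theta$ is applied, and the \textit{stimuli} $\zeta_i$, of rate $h$, at which $\pi_i^0$ is applied. Both are called \textit{marks}. An attempt is a \textit{spike} if it finds its neuron ready, and otherwise it \textit{fails}. As usual, this defines the process started at any time from any configuration, and each $\xi_t(i)$ depends on finitely many initial coordinates. We ignore null events involving ties between marks.

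A \textit{history} is a family of sets $\sigma_i\subset\omega_i$, whose points are called spikes. The input to $i$ during $(s,t)$ is
\[
A_i(s,t)=|\zeta_i\cap(s,t)|+\sum_{j\in V_i}|\sigma_j\cap(s,t)|.
\]
The history \textit{obeys the rule} at $i$ if each $t\in\omega_i$ belongs to $\sigma_i$ exactly when $A_i(s,t)\geq\theta$ for all $s\in\sigma_i$ with $s<t$. A \textit{solution} obeys the rule at every neuron. Thus a solution is a trajectory of the system, defined for all real times and driven by the given marks. When $h>0$ the rule at an attempt involves finitely many other attempts, so solutions exist by compactness.

Throughout, $\theta$ and $h$ depend on $d$, and
\begin{equation}\label{scaling}
h>0,\qquad \theta/d\to\gamma\in(0,\infty),\qquad h/d\to\eta\in[0,\infty)\qquad(d\to\infty).
\end{equation}

\begin{theo}\label{T1}
Assume (\ref{scaling}) and
\begin{equation}\label{H}
(1+\eta)^2>2\gamma(1-\eta).
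\end{equation}
For every large enough $d$ there are $C_d,c_d>0$ such that the following holds on every $d$-network.
\begin{enumerate}
\item There is a unique invariant probability measure $\Pi$. For every initial configuration and every finite $F$, the law of $(\xi_t(i))_{i\in F}$ is within $C_d|F|e^{-c_dt}$ of the marginal of $\Pi$ in total variation.
\item Almost surely there is exactly one solution. For every neuron $o$, Algorithm 1 below stops almost surely and returns a sample of $\xi(o)$ under $\Pi$.
\item If the finite set $F$ contains all neurons within distance $r$ of $o$, then the stationary process and any stationary version of $\xi^{[F]}$ can be coupled so that $P(\xi_0(o)\neq\xi_0^{[F]}(o))\leq C_de^{-c_dr}$.
\end{enumerate}
\end{theo}

The next theorem shows that the boundary in (\ref{H}) is sharp. In the \textit{$d$-ary tree}, $V_i$ is the set of the $d$ children of $i$.

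\begin{theo}\label{T2}
Assume (\ref{scaling}), that $(1+\eta)^2<2\gamma(1-\eta)$, and that $\eta>0$ or $\gamma<1$. For every large enough $d$, on the $d$-ary tree there are almost surely two solutions in which the root has different spikes. With positive probability, Algorithm 1 applied to the root never stops.
\end{theo}

\begin{ex}
Let $h>0$ be fixed. Theorem \ref{T1} applies when $\lim d/\theta\in(2,\infty)$, for instance on $\Z^m$ with $V_i\cup\{i\}$ a large cube centered at $i$. Theorem \ref{T2} applies when $\lim d/\theta\in(1,2)$.

Now let $h/\theta\to y>0$. If $y>1/4$, then (\ref{H}) always holds. If $y<1/4$, it holds exactly when $\lim d/\theta$ is outside the interval with endpoints $1-y\pm\sqrt{1-4y}$. So on trees, as the connectivity grows, the algorithm first succeeds, then fails, then succeeds again.
\end{ex}

Theorem \ref{T2} concerns trajectories driven by the same marks. It does not assert that there are several invariant measures. We do not treat the case of equality in (\ref{H}).

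We now fix some notation. When $\eta>0$ or $\gamma<1$, which is the case in both theorems, there is a unique $\Delta>0$ such that
\begin{equation}\label{Delta}
\mu\Delta=\gamma,\qquad\hbox{where}\quad p=\frac1{1+\Delta},\quad\mu=p+\eta .
\end{equation}
The inequality $p\Delta<\mu$ means $\Delta(1-\eta)<1+\eta$. Moreover $\mu\Delta$ increases with $\Delta$, and for $\eta<1$ it equals $(1+\eta)^2/(2(1-\eta))$ at $\Delta=(1+\eta)/(1-\eta)$. Hence
\begin{equation}\label{equiv}
p\Delta<\mu\ \hbox{ in Theorem \ref{T1}},\qquad p\Delta>\mu\ \hbox{ in Theorem \ref{T2}}.
\end{equation}

Here is the heuristic meaning of (\ref{equiv}). Each neuron fires at rate $p$, receives input at rate $\mu d$, and recharges in time $\Delta$. One extra input moves the end of a charging period by $1/(\mu d)$, which is therefore the probability that it changes the outcome of an attempt. Such a change causes an alternating sequence of gained and lost spikes. After cancellations, these alter the input during $p\Delta$ charging periods of a postsynaptic neuron, on average. Summing over $d$ synapses gives the reproduction number $p\Delta/\mu$.

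Below, $C$ and $c$ are positive constants that may depend on $\gamma$, $\eta$ and auxiliary parameters, but not on $d$, $r$ or the network. The constants $C_d$ and $c_d$ may also depend on $d$, $\theta$ and $h$.

\section{Perfect simulation}\label{simulation}

\subsection{Algorithm}

Fix a neuron $o$ and an integer $r\geq1$, and let $\Lambda_r$ be the set of neurons within distance $r$ of $o$. An \textit{$r$-evolution} is obtained by choosing arbitrary potentials in $\Lambda_r$ at time $-r$, declaring an arbitrary set of attempts outside $\Lambda_r$ to be spikes, and running the dynamics in $\Lambda_r$ up to time $0$. These choices may depend on all the marks. Let $R^{(o)}$ be the smallest $r$ such that all $r$-evolutions give the same value of $\xi_0(o)$. An $(r+1)$-evolution restricts to an $r$-evolution, so the agreement persists for larger $r$.

\vspace{5pt}
\begin{tabular}{l}
\textbf{Algorithm 1} Coupling from the past\\
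\hline
\end{tabular}
\begin{enumerate}
\item \textbf{Input:} $o\in\II$. Set $r\leftarrow0$.
\item \textbf{Repeat}
\item \hspace{0.5cm} $r\leftarrow r+1$
\item \hspace{0.5cm} Draw the marks in $\Lambda_{r+1}\times(-r,0)$ that have not yet been drawn
\item \hspace{0.5cm} Compute $\xi_0(o)$ in all $r$-evolutions with initial potentials at most $\theta+1$
\item \textbf{Until} these values agree
\item \textbf{Return} the common value
\end{enumerate}

Each round is a finite computation. All initial potentials of at least $\theta$ produce the same spikes, and the values $\theta$ and $\theta+1$ detect whether $o$ has been reset. Hence the algorithm stops at round $R^{(o)}$. We bound the number of rounds, and make no claim about their cost.

\begin{theo}\label{T3}
Assume (\ref{scaling}) and (\ref{H}). For every large enough $d$, every $d$-network and every neuron $o$,
\[
P(R^{(o)}>r)\leq C_de^{-c_dr}.
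\]
\end{theo}

The rest of this section prepares the proof.

\subsection{A single neuron}

Let $\omega$ be a Poisson process of attempts, of rate $1$, and let $0\leq a\leq b$. A \textit{train} $\sigma\subset\omega$ is \textit{$(a,b)$-admissible} on an interval if, for every attempt $t$ in that interval,
\[
t\in\sigma\ \Rightarrow\ \sigma\cap[t-a,t)=\emptyset,\qquad\quad t\notin\sigma\ \Rightarrow\ \sigma\cap(t-b,t)\neq\emptyset .
\]
This describes a neuron whose charging times vary arbitrarily between $a$ and $b$. An attempt preceded by a gap longer than $b$ is a \textit{regeneration}: it belongs to every admissible train, and the possible continuations do not depend on what came before.

For $a=b=\Delta$ there is almost surely just one admissible train on $\R$, the \textit{dead-time train}. It is a stationary renewal process whose spacings are $\Delta$ plus an exponential variable. Its intensity is $p$, and it misses a given interval of length $\Delta$ with probability $1-p\Delta=p$.

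Let $\overline n(a,b,x)$ and $\underline n(a,b,x)$ be the expected maximum and minimum of $|\sigma\cap(0,x)|$ over trains admissible on $\R$. They are continuous in $(a,b,x)$. Indeed, by regeneration the maximum and minimum are almost surely constant near any given $(a,b,x)$, and they are dominated by a Poisson variable.

\begin{lem}\label{L1}
Assume (\ref{H}). If $0\leq a\leq b$ and
\begin{equation}\label{fixed}
\eta a+\overline n(a,b,a)\ \geq\ \gamma\ \geq\ \eta b+\underline n(a,b,b),
\end{equation}
then $a=b$.
\end{lem}

\begin{proof}
Suppose $\delta=b-a>0$. Let $u(x)$ be the probability that some train admissible on $(-\infty,0)$ meets $(-x,0)$, and $v(x)$ the probability that some such train misses it. For $x\leq0$, put $u(x)=0$ and $v(x)=1$.

Let $-y$ be the last attempt before $0$. If a train meets $(-x,0)$, then $y<x$ and the train misses $(-y-a,-x)$. If it misses $(-x,0)$ and $y<x$, then it meets $(-y-b,-x)$. On $\{y<x\}$ the attempts before $-x$ are independent of $y$. So for $0\leq x\leq b$,
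\begin{equation}\label{uv}
u(x)\leq\int_0^xe^{-y}v(a+y-x)\,dy,\qquad v(x)\leq e^{-x}+\int_0^xe^{-y}u(b+y-x)\,dy .
\end{equation}

Define $\psi$ by $\psi=0$ on $(-\infty,0]$ and $\psi'(x)=1+\int_{x-\delta}^x\psi$ for $x\geq0$. Then $\psi''(x)=\psi(x)-\psi(x-\delta)\geq0$, and $\psi=\sinh$ on $[0,\delta]$. Put $S=\psi(b)$, $D=\psi'(b)$ and $Z=S+D$. The functions
\[
u_0(x)=1-(\psi+\psi')(b-x)/Z,\qquad v_0(x)=1-\psi(x)/Z
\]
satisfy $u_0(0)=0$, $v_0(0)=1$, $(u_0'+u_0)(x)=v_0(a-x)$ and $(v_0'+v_0)(x)=u_0(b-x)$. Thus they satisfy (\ref{uv}) with equality. The integral operators are positive and have norm at most $1-e^{-b}$, so $u\leq u_0$ and $v\leq v_0$ on $[0,b]$. An open interval of length $a$ contains at most one spike. Therefore
\[
\overline n(a,b,a)\leq u(a)\leq1-e^\delta/Z,\qquad\underline n(a,b,b)\geq1-v(b)\geq S/Z,
\]
and (\ref{fixed}) gives
\begin{equation}\label{two}
\eta\delta Z\leq D-e^\delta,\qquad\gamma\geq\eta b+S/Z .
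\end{equation}

We need two estimates on $\psi$. First, $\psi''(x)\leq\min(x,\delta)\psi'(x)$ because $\psi'$ increases. Integrating gives
\begin{equation}\label{F1}
D\leq e^{\delta m},\qquad\hbox{where } m=(a+b)/2 .
\end{equation}
Second, $e^x(\psi'-\psi'')(x)$ starts at $1$ and has derivative $e^x\psi'(x-\delta)\one\{x>\delta\}\geq0$. So $\psi''\leq\psi'$, and hence $\psi(b-y)\leq S-D(1-e^{-y})$ for $0\leq y\leq\delta$. Inserting this in $D=1+\int_0^\delta\psi(b-y)\,dy$ yields
\begin{equation}\label{F2}
\delta(S-D)\geq e^{-\delta}(D-e^\delta).
\end{equation}

By (\ref{two}) and (\ref{F2}), $(S-D)/Z\geq\eta e^{-\delta}$. Since $\delta+e^{-\delta}\geq1$, we get
\begin{equation}\label{gam}
\gamma\geq\eta b+\frac{1+\eta e^{-\delta}}2\geq\eta m+\frac{1+\eta}2 .
\end{equation}
If $\eta=0$, this contradicts (\ref{H}). If $\eta>0$, then $D>e^\delta$, so $m>1$. Using (\ref{two}), (\ref{F2}), (\ref{F1}) and $1/(1-e^{-t})\geq1/2+1/t$, we find
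\[
\frac1\eta\geq\frac{\delta(S-D)+2\delta D}{D-e^\delta}\geq e^{-\delta}+\frac{2\delta}{1-e^{-\delta(m-1)}}\geq e^{-\delta}+\delta+\frac2{m-1}\geq\frac{m+1}{m-1}.
\]
Thus $\eta<1$ and $m\geq(1+\eta)/(1-\eta)$. Now (\ref{gam}) gives $2\gamma(1-\eta)\geq(1+\eta)^2$, again contradicting (\ref{H}).
\end{proof}

Next we measure the effect of an attempt that falls close to the end of a charging period. Let $0<\eps<\min(1,\Delta/3)$, $a=\Delta-\eps$ and $b=\Delta+\eps$, and let $L\geq30(\Delta+1)$ be an integer. For $x\in(0,L)$ and $t,\ell\in[a,b]$, consider the trains $\sigma\subset\omega\cup\{0,t\}$ that are admissible on $(-L/5,x+\ell)$, with $0$ and $t$ counted as attempts.

Let $G^+(\omega,x)$ be the largest difference between the numbers of spikes in $(x,x+\ell)$ of two such trains, maximized over $t$ and $\ell$. It depends only on $\omega\cap(-L/4,x+b)$. Also $G^+\leq2$, since $b<2a$.

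Let $G^-(\omega,x)$ be the indicator that, for all $t,\ell\in[a,b]$, both of the following hold.
\begin{itemize}
\item All these trains contain $0$, and of any two that disagree at $t$, exactly one meets $(x,x+\ell)$.
\item The set $\omega\cup\{0,t\}$ has at most $1/\eps$ points in $[-4L,4L]$, and $\{0,t\}$ is the only pair of these points whose distance lies in $[a,b]$.
\end{itemize}

\begin{lem}\label{L2}
For both signs,
\[
\lim_{L\to\infty}\limsup_{\eps\to0}\Big|\int_0^L\E G^\pm(\omega,x)\,dx-p\Delta\Big|=0 .
\]
\end{lem}

\begin{proof}
The dead-time train of $\omega\cup\{0\}$ contains $0$ with probability $p$. In that case continue it in two ways, with and without an additional spike at time $\Delta$. Let $G(\omega,x)$ be the indicator that $0$ is a spike and exactly one continuation meets $(x,x+\Delta)$.

Except with probability $Ce^{-cL}$, some attempt in $(-L/5,0)$ is preceded by a gap longer than $2\Delta$. On this event, almost surely for small $\eps$, the only choice left to an admissible train after that attempt is at $t$, and there is a choice only if $0$ is a spike. So for each $x\neq\Delta$ we have $G^\pm=G$ for small $\eps$. By dominated convergence it suffices to show that $\int_0^\infty\E G\,dx=p\Delta$.

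A continuation meets $(x,x+\Delta)$ exactly when it is in its dead time at $x+\Delta$. Suppose one copy is ready and the other has remaining dead time $y\in[0,\Delta]$. Let $f(y)$ be the expected total future time during which exactly one is ready. If no attempt occurs within time $y$, the copies merge. If the first attempt occurs after time $w<y$, both are dead until time $y$, and then their roles are exchanged. Hence
\[
f(y)=1-e^{-y}+\int_0^ye^{-w}f(\Delta-y+w)\,dw .
\]
The number of exchanges is dominated by a geometric variable, so $f$ is bounded. The equation has a unique bounded solution, and is equivalent to $f(0)=0$, $(f'+f)(y)=1+f(\Delta-y)$. This is solved by $f(y)=y(1+\Delta-y)$. Therefore $\int_0^\infty\E G\,dx=pf(\Delta)=p\Delta$.
\end{proof}

\subsection{Charging times in the network}

In this subsection we assume (\ref{scaling}) and (\ref{H}), and $d$ is large. We fix $o$ and $r$ and say evolution for $r$-evolution. For $i\in\Lambda_r$ and $-r\leq s<t\leq0$, every evolution has the following properties.
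\begin{itemize}
\item[(E1)] If $s$ and $t$ are spikes of $i$, then $A_i(s,t)\geq\theta$.
\item[(E2)] If $t$ is a failed attempt of $i$ and $i$ has no spike in $(s,t)$, then $A_i(s,t)<\theta$.
\end{itemize}
The window $(i,s,t)$ is \textit{starved} if $A_i(s,t)<\theta$ in some evolution. We say that it \textit{ends} at $(i,t)$.

A \textit{cell} is a set $z=\{i\}\times(k-1,k]$ with $k\leq0$ an integer. The distance between two cells is the larger of their distances in space and in time, and $|z|$ is the distance to $\{o\}\times(-1,0]$. A ball of radius $n\geq1$ contains at most $d^{4n}$ cells.

We first show that long starved windows are rare. When the stimulus is weak, the reason is that starvation spreads to longer and longer windows upstream, until it conflicts with the stimulus.

\begin{prop}\label{P1}
There are a constant $b_0\geq\Delta$ independent of $d$, a number $\kappa=\kappa_d\in(0,1/8)$, events $E_n(z)$ for $n\geq1$, and events $\Omega_r$ with $P(\Omega_r^c)\leq C_de^{-c_dr}$, such that:
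\begin{enumerate}
\item $E_n(z)$ depends only on the marks within distance $Cn$ of $z$, and $P(E_n(z))\leq e^{-cdn}$;
\item on $\Omega_r$, if $|z|\leq\kappa r$ and a starved window of length $x\in[b_0,\kappa r]$ ends in $z$, then $E_n(z)$ occurs for some $n\geq x/C$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $z=\{i\}\times(k-1,k]$. If $\eta>0$, it suffices to let $E_n(z)$ be the event that $i$ has fewer than $\theta$ stimuli in $(k-1-2n\gamma/\eta,\,k-1)$. So assume $\eta=0$, and hence $\gamma<1/2$. Choose $\beta\in(0,1)$ so small that, with $B=1/\beta$ and $f(y)=e^{-y-\beta}\one\{y+\beta\leq B\}$,
\[
\int_0^\infty e^{-y}f(y)\,dy>\gamma+6\beta .
\]
This is possible because the integral increases to $1/2$ as $\beta\downarrow0$.

\step{Backward steps.} Let $m_j(t)$ be the last attempt of $j$ strictly before $t$. For a window $(i,s,t)$ and $j\in V_i$, put
\[
X_j=\min(s-m_j(s),B),\qquad Y_j=\min(t-m_j(t),t-s).
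\]
The \textit{step} to $j$ leads to the window $(j,s-X_j,t-Y_j)$. We say that $j$ \textit{gains} if $X_j\geq Y_j+\beta$. The window is \textit{rich} if at least $(\gamma+4\beta)d$ neurons gain. We call $j$ \textit{central} if each of the inequalities $X_u\leq X_j$, $Y_u\leq Y_j$, $Y_u\geq Y_j$ holds for at least $\beta d$ neurons $u\in V_i$. Fewer than $3\beta d$ neurons are not central. A step is \textit{legal} if $j$ is central and, when the window is rich, $j$ gains. There are always more than $\theta$ legal steps.

If $A_i(s,t)<\theta$ in an evolution, some legal step therefore leads to a neuron $j$ with no spike in $(s,t)$. If $Y_j<t-s$ and the new window lies in $\Lambda_r\times(-r,0)$, then it is starved, by (E2).

Let $E_n(z)$ be the following event. For some integer $x_1$ with $2B<x_1<n$, there is a path of $K=n-x_1$ legal steps from $(i,k-1-x_1,k-1)$ whose window lengths $\ell_l$ satisfy
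\begin{equation}\label{grow}
\ell_l\geq(x_1+\beta l)/2
\end{equation}
for all $l<K$, but not for $l=K$. This event depends only on marks within distance $Cn$ of $z$.

\step{Probability of $E_n(z)$.} Fix $x_1$ and the neurons $i_0,\dots,i_K$ of the path. There are at most $nd^n$ choices. Starting from the initial window, put
\[
s_{l+1}=\max(m_{i_{l+1}}(s_l),\,s_l-B),\qquad t_{l+1}=m_{i_{l+1}}(t_l).
\]
These are stopping times when the marks are read backwards. On the event considered they are the endpoints of the windows for $l<K$, since these windows are longer than $B$. Define four types of index $l$, with sums over $j\in V_{i_l}$:
\begin{enumerate}
\item[(i)] $s_l-s_{l+1}<\beta/2$, and $V_{i_l}$ has at least $\beta d$ attempts in $[s_{l+1},s_l)$;
\item[(ii)] the same with $t$ in place of $s$;
\item[(iii)] $t_l-s_l>B$, and fewer than $\sum_jf(Y_j)-\beta d$ neurons gain;
\item[(iv)] $\sum_jf(t_l-m_j(t_l))<(\gamma+5\beta)d$.
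\end{enumerate}
Given the marks in $[s_l,\infty)$, types (i) and (iii) have probability at most $e^{-cd}$. For (i) this is a Poisson tail bound. For (iii) it is Hoeffding's inequality, since the neurons gain independently with probabilities $f(Y_j)$. Likewise, given the marks in $[t_l,\infty)$, types (ii) and (iv) have probability at most $e^{-cd}$. The four events are decided on reaching the times $s_{l+1}$, $t_{l+1}$, $s_l-B$ and $t_l-B$, respectively.

Let $Y_l^*$ be the $\lceil\beta d\rceil$-th largest of the numbers $t_l-m_j(t_l)$, and let $Z_l=(\min(t_l-t_{l+1},Y_l^*)-B)^+$. This variable is known on reaching $t_{l+1}$. Given the marks in $[t_l,\infty)$, it exceeds $y\geq0$ with probability at most $2^de^{-\beta d(B+y)}\leq e^{-\beta dy}$. So the conditional expectation of $e^{\beta dZ_l/2}$ is at most $2$.

Fix a small $\beta'>0$. By successive conditioning and a union bound over sets of indices, the following hold except with probability $C^ne^{-c\beta'dn}$:
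\begin{itemize}
\item types (i) and (ii) each occur at most $\beta'n$ times;
\item every set of indices of type (iii) whose times $s_l$ are at least $B$ apart has at most $\beta'n$ elements, and likewise for type (iv) and the times $t_l$;
\item $\sum_lZ_l\leq\beta'n$.
\end{itemize}
By centrality, a legal step not of type (i) moves $s_l$ by at least $\beta/2$. An interval of length $2B$ thus contains the times $s_l$ of at most $4B/\beta+1$ such steps. Considering a maximal $B$-separated set, we see that at most $C\beta'n$ indices have type (iii). The same argument applies to type (iv).

A legal step that does not gain starts from a window that is not rich, so it has type (iii) or (iv). By centrality it shortens the window by at most $B+Z_l$. Consequently $\ell_K\geq x_1+\beta K-C\beta'n$, with $C$ independent of $\beta'$. Since $x_1+\beta K\geq\beta n$, for small $\beta'$ this gives (\ref{grow}) at $l=K$. Hence $P(E_n(z))\leq e^{-cdn}$.

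\step{The role of the stimulus.} We may assume $r$ is large. Call a neuron \textit{$y$-dry} if some interval of length $y$ in $(-r,0)$ contains fewer than $\theta$ of its stimuli. Neurons are $y$-dry independently, with probability at most $C_dre^{-hy/2}$. Put $N=\lfloor r/(2B)\rfloor$, and let $\Omega_r$ be the event that
\begin{itemize}
\item no neuron within distance $3\kappa r$ of $o$ is $(\beta N/2)$-dry;
\item $\Lambda_r$ contains no self-avoiding path of $\lfloor\kappa r\rfloor$ neurons that are all $(\beta\kappa r/2)$-dry.
\end{itemize}
If $\kappa$ is small enough, depending on $d$ and $h$, union bounds give $P(\Omega_r^c)\leq C_de^{-c_dr}$.

Take $b_0=\max(\Delta,2B+3)$ and a starved window as in item 2. It contains the window $(i,k-1-x_1,k-1)$ with $x_1=\lfloor x\rfloor-1>2B$, which is also starved. Suppose no $E_n(z)$ with $n>x_1$ occurs. Then every legal path from this window satisfies (\ref{grow}) forever. In particular $Y_j<t-s$ at each step, since otherwise the next window has length at most $B$.

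We can therefore take $N$ legal steps through starved windows, all within $\Lambda_r\times(-r,0)$. The neuron reached at step $l$ is $(\beta l/2)$-dry. On $\Omega_r$ the path must end farther than $3\kappa r$ from $o$. Its part from step $\lceil\kappa r\rceil$ on then contains a self-avoiding path that $\Omega_r$ excludes. This contradiction proves item 2.
\end{proof}

We now sharpen this bound. A cell has property $\mathcal P(a,b)$ if, for all its points $(i,t)$ and in all evolutions,
\[
A_i(t-a,t)<\theta\leq A_i(t-b,t).
\]
By (E1) and (E2), the train of $i$ is then $(a,b)$-admissible on that cell in every evolution. A cell is \textit{regular} if it has property $\mathcal P(\Delta-\eps,\Delta+\eps)$ and, for each of its points $(i,t)$, there are at least $(p-\eps)d$ neurons of $V_i$ that are ready at time $t-$ in all evolutions.

Call a property of cells \textit{typical} if there are a constant $K$ independent of $d$, and events $E'(z)$ of probability at most $e^{-cd}$ depending only on marks within distance $K$ of $z$, such that the following holds for large $r$. Every cell with $|z|\leq r/2$ has the property, unless $E'(z)$ occurs or a starved window of length $b_0$ ends within distance $K$ of $z$.

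\begin{prop}\label{P2}
For every $\eps\in(0,\Delta)$, being regular is typical.
\end{prop}

\begin{proof}
By definition $\mathcal P(0,b_0)$ is typical, and the conjunction of two typical properties is typical. Suppose $\mathcal P(a,b)$ is typical, with $a\leq\Delta\leq b$. We claim that
\begin{equation}\label{improve}
\begin{array}{ll}
\mathcal P(a',b)\hbox{ is typical}&\hbox{if }\ \eta a'+\overline n(a,b,a')<\gamma,\\
\mathcal P(a,b')\hbox{ is typical}&\hbox{if }\ \eta b'+\underline n(a,b,b')>\gamma .
\end{array}
\end{equation}

Let $z=\{i\}\times(k-1,k]$. For a fixed integer $T$, it is typical that all $dT$ cells in $V_i\times(k-T,k]$ have property $\mathcal P(a,b)$. The number of spikes of $j\in V_i$ in a given interval is then at most the maximum over trains admissible on $(k-T,k]$. These maxima depend only on the attempts. They are independent and identically distributed in $j$, and are dominated by Poisson variables. By regeneration their mean tends to the corresponding value of $\overline n$ as $T\to\infty$.

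Every window of length $a'$ ending in $z$ is contained in one of a bounded number of slightly longer windows ending in $z$. Chernoff's bound for these windows and for the stimuli proves the first claim. The second follows in the same way, using minima and slightly shorter windows.

The dead-time train is admissible, so $\underline n(a,b,x)\leq px\leq\overline n(a,b,x)$. By (\ref{Delta}), the conditions in (\ref{improve}) thus force $a'<\Delta<b'$. Let $a^*$ be the supremum of $a$, and $b^*$ the infimum of $b$, over typical properties $\mathcal P(a,b)$ with $a\leq\Delta\leq b$. By (\ref{improve}) and continuity, $(a^*,b^*)$ satisfies (\ref{fixed}). Lemma \ref{L1} gives $a^*=b^*=\Delta$.

Finally, take $a<\Delta<b$ very close to $\Delta$. Where $\mathcal P(a,b)$ holds, a neuron none of whose admissible trains meets $(t-b,t)$ is ready at $t-$ in all evolutions. The probability that no admissible train meets a given interval of length $x$ is at least $1-\overline n(a,b,x)$. This tends to $1-p\Delta=p$ as $a,b,x\to\Delta$. The same Chernoff argument completes the proof.
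\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T3}}\label{proof13}

\subsection{Proof of Theorem \ref{T3}}

Call an attempt \textit{uncertain} if it is a spike in some evolution but not in all. We trace an uncertain attempt backwards through a chain of uncertain attempts, and show that long chains are unlikely.

\step{Step 1: constants.} By (\ref{equiv}) we can choose $\rho\in(0,1)$ with
\[
\alpha:=(p\Delta+2\rho)/\mu+4\rho<1 .
\]
For an integer $L\geq30(\Delta+1)$, put
\[
Q=2L/\rho,\qquad K_1=4Q^8(L+1)/\mu,\qquad w=(1-e^{-2\Delta})^{\lfloor L/(8\Delta)\rfloor},
\]
and let $g(x)=\E G^+(\omega,x)$. Using Lemma \ref{L2}, fix $L$ so large that $(1+K_1)w\leq\rho$ and $\int_0^Lg\leq p\Delta+\rho$ for all small $\eps$. Fix $x_0\in(0,1)$ with $4Q^8x_0\leq\rho\mu$. Then fix such a small $\eps<\min(x_0,\Delta,p)/4$ for which also
\begin{equation}\label{margin}
\frac{p\Delta+2\rho+\rho\mu}{\mu-2\eps}\leq\alpha-2\rho .
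\end{equation}
Set $a=\Delta-\eps$, $b=\Delta+\eps$, $M=4L/x_0+2$ and $\nu=(p-\eps)d+h-M$. We take $d$ large, and then $r$ large depending on $d$.

Enlarge $E_1(z)$ to contain the event $E'(z)$ given by Proposition \ref{P2}. Shrink $\Omega_r$ by requiring that no starved window of length $\kappa r/8$ ends in a cell with $|z|\leq\kappa r$. By Proposition \ref{P1} this costs probability at most $d^{4\kappa r}e^{-cd\kappa r}$. So that proposition remains valid. In Steps 2 and 3 we work on $\Omega_r$.

\step{Step 2: predecessors.} Let $(i,t)$ be an uncertain attempt in a cell $z$ with $|z|\leq\kappa r/2$. Call it \textit{clean} if all cells within distance $2L$ of $z$ are regular. We assign to it an earlier uncertain attempt, its \textit{predecessor}, according to three cases.

\textit{Own step.} Suppose the attempt is clean and $i$ has an uncertain attempt in $(t-b,t)$. The latest of these is the predecessor.

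\textit{Synaptic step.} Suppose the attempt is clean and $i$ has no such uncertain attempt. Since $t$ fails in some evolution, $i$ has a last spike $s$ in $(t-b,t)$, the same in all evolutions. Since $t$ is a spike in another evolution, $t-s>a$. The input $A_i(s,t)$ is below $\theta$ in the first evolution and at least $\theta$ in the second.

Let $N_u^+$ and $N_u^-$ be the maximum and minimum of $|\sigma_u\cap(s,t)|$ over all evolutions. Fix a total order on $\II$, and for $j\in V_i$ put
\[
H_{i,j}(s,t)=|\zeta_i\cap(s,t)|+\sum_{u\in V_i,\,u<j}N_u^++\sum_{u\in V_i,\,u\geq j}N_u^- .
\]
Replacing the minima by the maxima one at a time takes this sum from below $\theta$ to at least $\theta$. So for some $j$,
\begin{equation}\label{slot}
\theta-(N_j^+-N_j^-)\leq H_{i,j}(s,t)<\theta .
\end{equation}
Here $1\leq N_j^+-N_j^-\leq2$, by admissibility. The predecessor is the latest uncertain attempt of $j$ in $(s,t)$.

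\textit{Unclean attempt.} Let $x$ be the first number among $b_0,b_0+1,\dots$ for which $(i,t-x,t)$ is not starved. The outcome of $(i,t)$ is determined by the spikes of $V_i\cup\{i\}$ in $(t-x,t)$, because $i$ is ready at $t-$ if it has no spike there. So these neurons have an uncertain attempt in $(t-x,t)$, and we take the latest as predecessor.

In this last case some event $E_n(z')$ occurs such that the ball of radius $C_0n$ about $z'$ contains the attempt, its predecessor, and the cells on which $E_n(z')$ depends. Here $C_0$ does not depend on $d$. For $x>b_0$ this follows from Proposition \ref{P1}. For $x=b_0$ it follows from Propositions \ref{P2} and \ref{P1}, applied near a cell that is not regular. We call this ball a \textit{defect of size} $n$.

\step{Step 3: words.} Fix a cell $z_0=\{v\}\times(k-1,k]$ with $|z_0|\leq\kappa r/4$, and suppose it contains an uncertain attempt. Follow predecessors until reaching a cell with $|z|>\kappa r/2$. The chain is finite, since its times strictly decrease.

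Among the defects of its unclean attempts, choose a disjoint family greedily, in order of decreasing size. Each of the defects is then contained in one of the chosen balls with its radius tripled. Now run along the chain. Whenever we reach an unclean attempt before the end, we take a tripled ball containing it and its predecessor, and \textit{jump} to the last element of the chain in that ball. Each chosen defect is used at most once.

We encode the shortened chain as a \textit{word}, which is a sequence of moves of a position $(v,\tau)$. Initially $\tau=k$. The current attempt always belongs to $v$ and lies in $(\tau-L,\tau]$. At the start, and just after each move, it lies in $(\tau-b-1,\tau]$.
\begin{itemize}
\item An own step is recorded only if it lands at or before $\tau-L$. It then gives a move $\mW$ to $(v,\tau-L)$.
\item A synaptic step with data $s,t,j$ gives a move $\mS$ to $(j,\tau')$, where $\tau'=s+b$. Its parameters are $j$ and $x=\tau-\tau'\in(-2\eps,L)$. Note that $\tau'-2\eps<t<\tau'$.
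\item A jump through a defect of size $n$, landing at $(v',t')$, gives a move $\mJ$ to $(v',\tau-\lfloor\tau-t'\rfloor)$. Its parameters are $n$ and the new position. Given $n$, the latter has at most $d^{Cn}$ possible values.
\end{itemize}
The times of the attempts decrease, and only $\mS$ moves can increase $\tau$. Hence
\begin{equation}\label{mono}
\hbox{$\tau$ never exceeds any of its earlier values by more than $2\eps$.}
\end{equation}
We consider only words with this property.

Let $\Sigma$ be the sum of the sizes of the jumps, and let $N$ be $\Sigma$ plus the number of $\mS$ and $\mW$ moves. The chain travels a distance at least $\kappa r/4$, so $N\geq N_0:=\kappa r/C$.

Given $N$, there are at most $d^{CN}$ possibilities for the centers and sizes of the defects used. These defects are disjoint, so their events are independent, and all occur with probability at most $e^{-cd\Sigma}$. The probability of obtaining a word with $\Sigma\geq N/\sqrt d$ is therefore at most
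\begin{equation}\label{many}
\sum_{N\geq N_0}d^{CN}e^{-c\sqrt d\,N}\leq Ce^{-N_0}.
\end{equation}
For the remaining words we will make no use of the events $E_n$.

\step{Step 4: regions.} A chain may visit the same neuron repeatedly, so we must identify parts of a word that use independent attempts. To an $\mS$ move from $(v,\tau)$ to $(j,\tau')$ we attach the region
\[
\{v\}\times(\tau'-L/3,\ \tau+2\eps).
\]
It contains the two attempts $s,t$ of the move, and its length is between $L/3$ and $2L$. To a $\mW$ move from $(v,\tau)$ we attach $\{v\}\times(\tau-3L/4,\tau-L/2)$. By (\ref{mono}), the region of a $\mW$ move is disjoint in time from all other regions.

An $\mS$ move is \textit{main} if the preceding move is also an $\mS$ move and $x\geq x_0$. Otherwise it is \textit{minor}. A main move is \textit{repeated} if its region meets that of an earlier main move. It is \textit{isolated} if its region meets no other region. We record three facts.
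\begin{enumerate}
\item[(R1)] The number of main moves that are not isolated is at most $9$ times the number of repeated moves plus $8$ times the number of minor moves.
\item[(R2)] At any time, at most $M$ neurons lie in the region of an isolated move or of a $\mW$ move.
\item[(R3)] Given the word before an $\mS$ move and the parameter $x$ of that move, at most $M$ choices of $j$ allow the next move to be repeated.
\end{enumerate}
For (R1), the main moves that are not repeated have disjoint regions, so any other region meets at most $8$ of them. For (R2) and (R3), by (\ref{mono}) the values $\tau'$ of distinct main moves differ by at least $x_0-2\eps\geq x_0/2$. In each case the relevant values lie in a given interval of length $2L$.

\step{Step 5: the weight of a word.} Consider a word with $q$ moves of type $\mS$. Let the $m$-th of them go from $v_m$ to $j_m$, with parameter $x_m$ and attempts $s_m,t_m$ of $v_m$.

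These $2q$ attempts are distinct. Indeed, the $t_m$ are distinct and uncertain, while the $s_m$ are not uncertain. If two moves shared the attempt $s$, then the earlier of their attempts $t$ would have forced an own step at the later one.

Let $\tilde\omega$ be the attempts with these $2q$ points removed. If the $(m+1)$-th $\mS$ move exists and is isolated, put
\[
\Gamma_m=G^+(\tilde\omega_{j_m}-s_{m+1},\ x_{m+1}).
\]
Otherwise put $\Gamma_m=2$. In the first case $v_{m+1}=j_m$ and $x_{m+1}=s_m-s_{m+1}$, and $\Gamma_m$ depends only on $\tilde\omega$ in the region of the isolated move. The only removed points in that region are $s_{m+1}$ and $t_{m+1}$. Since $(v_m,t_m)$ is clean, the train of $j_m$ is admissible on $(s_{m+1}-L/5,t_m)$ in every evolution. So in both cases $\Gamma_m$ bounds the difference $N^+_j-N^-_j$ in (\ref{slot}).

Thus a word produced by a chain satisfies the following conditions.
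\begin{enumerate}
\item[(a)] $0>t_1>\dots>t_q$, and $t_m>s_m$ for each $m$.
\item[(b)] For each $m$, at least $(p-\eps)d$ neurons of $V_{v_m}$ are ready at $t_m-$ in all evolutions, and $\theta-\Gamma_m\leq H_{v_m,j_m}(s_m,t_m)<\theta$.
\item[(c)] In the region of each $\mW$ move, $\tilde\omega$ has no gap of length $2\Delta$.
\end{enumerate}

We count such words using the multivariate Mecke formula \cite[Theorem 4.4]{LP}. It states that the expected sum of a nonnegative function over tuples of distinct points of a Poisson process equals the integral, over tuples of locations, of its expectation for the process with those points added. We may therefore treat $\tilde\omega$ as Poisson and integrate over the $s_m$ and $t_m$. Given the discrete parameters, the change of variables from $(s_m)$ to $(x_m)$ has Jacobian of modulus $1$.

Fix the word, and hence the $s_m$. Condition on $\tilde\omega$ in the union $\mathcal D$ of the regions of the isolated moves and the $\mW$ moves. The $\Gamma_m$ become constants, and the other marks remain Poisson. We claim that
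\begin{equation}\label{integral}
\int_{\rm(a)}P\big(\hbox{(b)}\mid\tilde\omega|_{\mathcal D}\big)\,dt_1\cdots dt_q\leq\prod_{m=1}^q\frac{\Gamma_m}\nu .
\end{equation}

The set of evolutions up to a given time depends only on the marks up to that time. So the conditions in (b) with $m\geq2$ depend only on marks before $t_2$, and the condition with $m=1$ is not affected by the added point $t_1$. Fix $t_2,\dots,t_q$ and leave out that point. The process $t\mapsto H_{v_1,j_1}(s_1,t)$ is predictable and nondecreasing. It increases by one just after each stimulus of $v_1$, and just after each attempt of a neuron of $V_{v_1}$ that is ready in all evolutions. At most $\Gamma_1$ such marks can therefore occur while it lies in $[\theta-\Gamma_1,\theta)$.

At times $t$ satisfying the condition with $m=1$, such marks arrive at rate at least $\nu$, by (R2). By the compensation formula, the Lebesgue measure of the set of these times after $t_2$ has expectation at most $\Gamma_1/\nu$, given the marks up to $t_2$. This performs the integration over $t_1$. Repeating the argument for $t_2,\dots,t_q$ proves (\ref{integral}).

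The regions forming $\mathcal D$ are disjoint, and (c) has probability at most $w$ in each $\mW$ region. Averaging over $\tilde\omega|_{\mathcal D}$, we find that each $\mW$ move contributes a factor $w$, each isolated move a factor $g(x)/\nu$, and each other $\mS$ move a factor $2/\nu$.

Put $\bar g=g+\rho/L$, so that $2\leq Q\bar g$. By (R1), the expected number of words of any given class satisfying (a)--(c) is at most the sum over their discrete parameters, and the integral over their parameters $x$, of the weight
\begin{equation}\label{weight}
w^{\#\mW}\;Q^{9\,\#{\rm repeated}}\;\prod_{\rm main}\frac{\bar g(x)}\nu\;\prod_{\rm minor}\frac{2Q^8}\nu .
\end{equation}

\step{Step 6: summation.} Charge each factor $Q^9$ to the choice of $j$ in the preceding move. By (R3), the sum over $j$ in an $\mS$ move, divided by $\nu$, is at most
\[
(d+MQ^9)/\nu\leq1/(\mu-2\eps).
\]
By (\ref{margin}), the total weight of an $\mS$ move that follows an $\mS$ move is thus at most
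\[
\frac1{\mu-2\eps}\Big(\int_{x_0}^L\bar g(x)\,dx+2Q^8(x_0+2\eps)\Big)\leq\alpha-2\rho .
\]
Any other $\mS$ move has total weight at most $K_1$. These bounds are uniform in the earlier part of the word.

Choose $\chi>0$ with $e^{4\chi}\alpha<1$. For words with $N\geq N_0$ and $\Sigma<N/\sqrt d$ we have
\[
1\leq e^{-\chi N_0}\,e^{2\chi N-\chi\sqrt d\,\Sigma}.
\]
Multiply (\ref{weight}) by the last exponential. Each $\mS$ or $\mW$ move gains a factor $e^{2\chi}$, and a $\mJ$ move has total weight
\[
w_d=\sum_{n\geq1}d^{Cn}e^{(2-\sqrt d)\chi n},
\]
which tends to $0$ as $d\to\infty$.

Apart from a possible initial $\mS$ move, a word is a concatenation of blocks of the forms $\mW$, $\mW\mS$, $\mJ$, $\mJ\mS$, and a single $\mS$ following an $\mS$. For large $d$ the total weight of a block is at most
\[
e^{4\chi}\big(\alpha-2\rho+(1+K_1)(w+w_d)\big)\leq e^{4\chi}\alpha<1 .
\]
Summing the geometric series and adding (\ref{many}), we obtain
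\begin{equation}\label{cell}
P(\Omega_r\hbox{ occurs and $z_0$ contains an uncertain attempt})\leq Ce^{-c\kappa r}.
\end{equation}

\step{Step 7: conclusion.} Let $T=\lfloor\kappa r/4\rfloor$. Except with probability $C_de^{-c_dr}$, the neuron $o$ has $\theta$ stimuli followed by an attempt within $(-T,0)$. It then spikes in $(-T,0)$ in every evolution. If, in addition, no attempt of $V_o\cup\{o\}$ in $(-T,0)$ is uncertain, all evolutions give the same $\xi_0(o)$. Summing (\ref{cell}) over these $(d+1)T$ cells and adding $P(\Omega_r^c)$ proves Theorem \ref{T3}. \hfill$\bullet$

\subsection{Proof of Theorem \ref{T1}}

Let $\xi_0^*(o)$ be the output of Algorithm 1, using the same marks for all $o$. Let $\Pi$ be the law of $\xi_0^*$, and define $\xi_t^*$ by shifting the marks in time.

The process started at time $-T$ from any configuration restricts to an $r$-evolution for every $r\leq T$. Its value at $(o,0)$ is therefore $\xi_0^*(o)$ whenever $R^{(o)}\leq T$. Theorem \ref{T3} and a union bound over $F$ give the estimate in item 1. In particular, no measure other than $\Pi$ can be invariant.

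For $t>0$, the value at $(i,t)$ depends on finitely many coordinates at time $0$. Letting $T\to\infty$ thus shows that $\xi_t^*$ is obtained from $\xi_0^*$ by the dynamics. Since $\xi_0^*$ is independent of the marks after time $0$, the measure $\Pi$ is invariant.

Every solution restricts to an $r$-evolution for all $r$. So almost surely the potentials in every solution equal $\xi_t^*$ at all rational $t$, and this determines the spikes. This proves item 2.

Finally, a stationary finite system on $F\supset\Lambda_r$, driven by the same marks from time $-r$ on, gives an $r$-evolution in which the neurons outside $F$ never spike. Hence $\xi_0^{[F]}(o)=\xi_0^*(o)$ on $\{R^{(o)}\leq r\}$. This proves item 3. \hfill$\bullet$

\section{Proof of Theorem \ref{T2}}\label{proof2}

Let $o$ be the root. The event that $o$ has the same spikes in all solutions is measurable, by compactness, and is invariant under time shifts. So its probability is $0$ or $1$. If $R^{(o)}<\infty$ almost surely, the probability is $1$, as in the preceding proof. It therefore suffices to derive a contradiction from the assumption that it is $1$ along a sequence $d\to\infty$.

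Every subtree is a copy of the whole tree, so there is then almost surely a unique solution $\sigma^*$. It is stationary. It is adapted to the marks, because any solution up to a time $t$ can be continued. The train $\sigma_j^*$ depends only on the marks in the subtree of $j$. In particular, the children of the root evolve independently, each with the same law as the root.

\step{Step 1: the firing rate.} Let $p_d>0$ be the probability that the root is ready at time $0$ in $\sigma^*$. The number $U$ of ready children is binomial with parameters $d$ and $p_d$. Stationarity of $\min(\xi_t(o),\theta)$ gives
\[
\theta p_d=\E\big[(h+U)\,\one\{o\hbox{ is not ready}\}\big].
\]
By the Cauchy--Schwarz inequality, the covariance of $U$ and this indicator is at most $\sqrt d\,p_d$ in absolute value. Dividing by $dp_d$, we get
\[
(1-p_d)\Big(1+\frac h{dp_d}\Big)\to\gamma .
\]
Since $\eta>0$ or $\gamma<1$, no subsequence of $p_d$ tends to $0$. By (\ref{Delta}), $p_d\to p$.

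\step{Step 2: the input from all children but one.} By (\ref{equiv}) and Lemma \ref{L2}, we can fix $L$ and $\eps$ with
\begin{equation}\label{super}
\int_0^L\E G^-(\omega,x)\,dx>\mu .
\end{equation}
Let $a=\Delta-\eps$ and $b=\Delta+\eps$. For a child $j$, let $A^j(s,t)$ count the stimuli of $o$ and the spikes in $\sigma^*$ of the other children, during $(s,t)$. This counting process has intensity $h+U_{t-}$, where $U_t$ is the number of ready children other than $j$.

We have $U_t/d\to p$ in probability, uniformly on $[-3L,3L]$. Indeed, this holds at the points of any finite grid. Moreover, $U_t$ can decrease only at attempts, and these are a small multiple of $d$ in number between neighboring points of a fine grid.

By the time change theorem \cite[Chapter II]{B}, $A^j(s,\cdot)$ is a unit Poisson process run with the clock $\int_s^{\cdot}(h+U_t)\,dt$. Since $\mu a<\gamma<\mu b$, the event
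\[
\mathcal T_j=\big\{A^j(t-a,t)<\theta-1/\eps\ \hbox{ and }\ A^j(t-b,t)\geq\theta\ \hbox{ for all }t\in[-2L,b]\big\}
\]
has probability tending to $1$. For $s\in(-L,0)$, on $\mathcal T_j$ the sojourn of $A^j(s,\cdot)$ at the level $\theta-1$ takes place between $s+a$ and $s+b$. Its duration, multiplied by $\mu d$, converges in law to an exponential variable of mean $1$. Put
\[
I_d(s)=d\int_{s+a}^{s+b}P\big(\mathcal T_j,\ A^j(s,t)=\theta-1\big)\,dt .
\]
Fatou's lemma gives $\liminf I_d(s)\geq1/\mu$. By (\ref{super}) and Fatou's lemma again, we can fix $d$ in our sequence such that
\[
\alpha':=\int_0^L\E G^-(\omega,x)\,I_d(-x)\,dx>1 .
\]

\step{Step 3: uncertainty reaches the root.} Call a neuron $j$ \textit{$n$-free} for the interval $(s,t)$ if both of the following hold.
\begin{itemize}
\item It has at most $1/\eps$ attempts in $[s-3L,s+3L]$.
\item There are two histories on its subtree, obeying the rule at all neurons at distance less than $n$ from $j$, such that $j$ spikes during $(s,t)$ in one of them but not in the other.
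\end{itemize}
Let $q_n$ be the infimum over $\ell\in[a,b]$ of the probability that $o$ is $n$-free for $(0,\ell)$. Clearly $q_0>0$. The events decrease with $n$, and by compactness their intersection would give two solutions. Hence $q_n\to0$. We will show, however, that
\begin{equation}\label{rec}
q_{n+1}\geq\alpha'q-2\eps Ld^2q^2\qquad\hbox{for all }q\in[0,q_n].
\end{equation}

Fix $\ell\in[a,b]$. Suppose the root has attempts $s\in(-L,0)$ and $t\in(s+a,s+b)$ such that
\begin{enumerate}
\item[(i)] $G^-((\omega_o\setminus\{s,t\})-s,\,-s)=1$;
\item[(ii)] for some child $j$, the event $\mathcal T_j$ occurs, $A^j(s,t)=\theta-1$, and $j$ is $n$-free for $(s,t)$.
\end{enumerate}
Use the two histories in the subtree of $j$, and $\sigma^*$ in the other subtrees. Complete each with a train obeying the rule at the root, which exists by compactness.

By $\mathcal T_j$ and the bound on the attempts of $j$, both trains of the root are admissible on $[-2L,b]$. By (i), both contain $s$ and have no spike in $(s,t)$. The input during $(s,t)$ is $\theta-1$ in one history and at least $\theta$ in the other, so the two trains disagree at $t$. By (i) again, the root is $(n+1)$-free for $(0,\ell)$.

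By the definition of $G^-$, at most one pair $(s,t)$ satisfies (i). The probability that a pair satisfying (i) and (ii) exists is therefore the expected number of such pairs. For fixed $(s,t)$, the event (ii) does not depend on $\omega_o$. To bound its probability, use independent coins to thin the events that the children are $n$-free, so that each has probability exactly $q$. The thinned events are independent, and the one for $j$ is independent of $A^j$. Bonferroni's inequality gives
\[
P(\hbox{(ii)})\geq d\,q\,P\big(\mathcal T_j,\ A^j(s,t)=\theta-1\big)-d^2q^2 .
\]
Integrating over $s$ and $t$ with the Mecke formula proves (\ref{rec}).

Finally, let $q^*=\min\{q_0,\,(\alpha'-1)/(2\eps Ld^2)\}>0$. By (\ref{rec}), $q_n\geq q^*$ implies $q_{n+1}\geq q^*$. This contradicts $q_n\to0$, and Theorem \ref{T2} is proved. \hfill$\bullet$

\end{document}
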